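# The memory needed for fast convergence to state-action frequency polytopes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Markov Decision Processes; State-action frequencies; Finite-memory policies; Minimum cuts; Deviation bounds

## Abstract

For finite weakly communicating Markov Decision Processes, we determine how much memory a randomized policy needs to be $\epsilon$-close, with probability $1/2$ at each time after $T$, to a given point of the state-action frequency polytope. For $T\ge C/\epsilon^2$, the number of bits is the logarithmic length of a union of intervals of time scales, read from the masses and minimum cuts of the point. The formula holds up to an additive constant which, like $C$, depends only on the process.

## 1. Introduction

Suppose that the controller of a finite Markov Decision Process (MDP) must make each pair of a state and an action occur with a prescribed frequency. When the MDP is weakly communicating, the frequency vectors that can be sustained form a polytope $H$. Mannor and Tsitsiklis [1] showed that the empirical frequency vector $\hat x_t$ can be driven to any $x\in H$ exponentially fast. Tracol [2] made the speed uniform: there are constants $C_0,C_1>0$ such that every $x\in H$ has a policy with

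$$\mathbb P(\|\hat x_t-x\|\ge\epsilon)\le C_0e^{-C_1\epsilon^2t}\qquad\text{for all }t\ge1,\ \epsilon>0. \tag{1}$$

Stationary policies also reach the points in the relative interior of $H$, and they need no memory, but their speed can degrade near the boundary. The policy of [2] avoids this by counting the steps of longer and longer rounds. We ask how much memory the uniform speed really costs at each point $x$.

Our policies are randomized automata with no external clock. We require accuracy $\epsilon$, with probability $1/2$, at every time $t\ge T$. We work in the range $T\ge C/\epsilon^2$ of (1), where $C$ depends only on the MDP. For two states $s,s'$, let $m$ be the smaller of their masses under $x$, and let $\eta$ be the least flow of $x$ across a cut separating them. Attach to this pair the interval

$$\left[\frac{\epsilon^2T}{m^2},\ \frac1{\eta+\epsilon}\right],$$

and let $U$ be the union of these intervals. We prove that the least number of memory states is

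$$\exp\left(\int_U\frac{du}u\right),$$

up to a factor depending only on the MDP (Theorem 1). In other words, each dyadic time scale in $U$ costs one bit, and the other scales are free. The costs of two bottlenecks multiply when their intervals are disjoint, and are shared where the intervals overlap. The same formula gives the memory needed to converge exactly to $x$ with a prescribed, large enough, asymptotic variance (Theorem 2).

We also consider a single policy satisfying (1) for all $\epsilon$. We show that $O(\sqrt t\log^2t)$ memory states suffice up to time $t$, in expectation. Unless the MDP is unichain, some points require order $\sqrt t$ (Theorem 3). We do not close this logarithmic gap.

Brázdil et al. [3] proved that meeting several long-run constraints exactly may need infinite memory, whereas stationary randomized policies meet them approximately. Their result gives no speed. The closest work is that of Klaška et al. [4], who observe that memory stabilizes frequencies over bounded windows, prove that the resulting optimization problem is NP-hard, and give a heuristic. Cheung [5] shows that a policy must alternate between recurrent classes neither too often nor too rarely. Lifted Markov chains [6,7] use memory to reduce mixing times. To our knowledge, none of this literature determines the memory needed at a given point.

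Our lower bound is a multiscale relative of the martingale argument of Aldous and Shepp [8], who proved that a continuous-time timer with $k$ states has relative variance at least $1/k$. Our upper bound combines the unichain decomposition of [2] with timers of this kind. As in Morris's counter [9], it replaces stored digits by coin flips.

Section 2 fixes the model. Section 3 defines the critical time scales and proves the lower bound. Section 4 builds a matching policy, and Section 5 derives the formula. Section 6 treats policies whose memory grows with time.

## 2. Preliminaries

Throughout, $\mathcal S=(S,A,P)$ is an MDP with finite sets of states and actions, and $P(s'|s,a)$ is its transition law. We assume that $\mathcal S$ is *weakly communicating*: $S$ consists of a set $S_c$ of mutually accessible states, and of states which are transient under every policy. Under the *uniform policy*, which draws actions uniformly, $S_c$ is the only recurrent class. The MDP is *unichain* if every stationary deterministic policy has a single recurrent class.

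The norm $\|\cdot\|$ is the $\ell_1$ norm. The letters $c,C$ denote positive constants which depend only on $\mathcal S$ and may change from line to line.

The state and the action at time $i\ge0$ are $X_i$ and $Y_i$. The *count* of a piece of history is the vector in $\mathbb R^{S\times A}$ which records how often each pair occurs in it. The count of the first $t$ steps is $t\hat x_t$. For $z\in\mathbb R_+^{S\times A}$ we put $z(s)=\sum_az(s,a)$ and $z(B)=\sum_{s\in B}z(s)$. We call $z$ *balanced* if

$$z(s')=\sum_{s,a}z(s,a)P(s'|s,a)\qquad\text{for all }s'\in S.$$

The polytope $H$ is the set of balanced vectors of norm one [1].

Let $SDU$ be the set of stationary deterministic policies with a single recurrent class. For $\sigma\in SDU$, let $S_\sigma$ be this class and $x^\sigma\in H$ the stationary state-action distribution. Since $SDU$ is finite, the nonzero entries of the vectors $x^\sigma$ are at least $c$.

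**Proposition 1** ([2, Proposition 3]). *Every $x\in H$ is a convex combination $\sum_{\sigma\in SDU}\lambda_\sigma x^\sigma$.*

**Definition 1** (*Automaton policy*). An *automaton policy* has a finite or countable set of memory states and an initial memory state $Q_0$. At time $i$, it draws the pair $(Y_i,Q_{i+1})$ from a distribution depending only on $(X_i,Q_i)$. Its *size* is its number of memory states.

We write $\mathrm{Mem}(x,\epsilon,T)$ for the least size of an automaton policy such that, for every initial distribution,

$$\mathbb P(\|\hat x_t-x\|\ge\epsilon)\le1/2\qquad\text{for all }t\ge T.$$

Here $T$ is a positive integer. Up to a constant factor in size, automaton policies are the stochastic-update strategies of [3]. The process $Z_i=(X_i,Q_i)$ is a time-homogeneous Markov chain.

We say that a random vector $\xi$ has *scale* $b$ if $\mathbb Ee^{\|\xi\|/b}\le2$. The next lemma is Bernstein's inequality [10, Section 2.8], combined with Doob's maximal inequality and applied to each coordinate.

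**Lemma 1.** *Let $\xi_1,\xi_2,\dots$ be i.i.d. with scale $b$, in $\mathbb R$ or in $\mathbb R^{S\times A}$. For $n\ge1$ and $\gamma>0$,*

$$\mathbb P\Big(\max_{j\le n}\Big\|\sum_{i\le j}(\xi_i-\mathbb E\xi_i)\Big\|\ge\gamma\Big)\le C\exp\Big(-c\min\Big\{\frac{\gamma^2}{nb^2},\frac\gamma b\Big\}\Big).$$

## 3. Critical time scales

For $x\in H$ and $B\subseteq S$, the flow out of $B$ is

$$\Phi_x(B)=\sum_{s\in B,\ a\in A}x(s,a)P(S\setminus B\,|\,s,a).$$

Balance gives $\Phi_x(B)=\Phi_x(S\setminus B)$. For $s\ne s'$, let $\eta(s,s')$ be the minimum of $\Phi_x(B)$ over the sets $B$ containing $s$ but not $s'$. We call $x$ *connected* if $\eta(s,s')>0$ for all distinct states of positive mass.

**Definition 2** (*Critical time scales*). For $\epsilon\ge0$ and $v\ge1$, let

$$U(x,\epsilon,v)=\bigcup_{s\ne s'}\left[\frac v{\min\{x(s),x(s')\}^2},\ \frac1{\eta(s,s')+\epsilon}\right],\qquad W(x,\epsilon,v)=\exp\int_{U(x,\epsilon,v)}\frac{du}u .$$

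The union is over states of positive mass. An interval with reversed endpoints is empty, and $1/0=\infty$.

Informally, $v$ is the variance allowed per step. A policy can afford to cross a cut of flow $\eta$ once every $1/(\eta+\epsilon)$ steps. If it serves a state of mass $m$ with a timer made of random stages of length $u$, it creates a variance $m^2u$ per step. This is acceptable only for $u\le v/m^2$. The scales between these two values have to be counted.

Fix a state $o$ of largest mass, so that $x(o)\ge1/|S|$. Let $S^*$ be the set of the other states of positive mass, and put $\eta_s=\eta(s,o)$. Then

$$U(x,\epsilon,v)=\bigcup_{s\in S^*}I_s,\qquad I_s=\left[\frac v{x(s)^2},\ \frac1{\eta_s+\epsilon}\right]. \tag{2}$$

Indeed, a minimum cut between $s$ and $s'$ separates one of them, say $s$, from $o$. Hence $\eta_s\le\eta(s,s')$, and $I_s$ contains the interval of the pair. So $W$ is computed from fewer than $|S|$ minimum cuts. It also follows that

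$$W(x,\epsilon,Kv)\le W(x,\epsilon,v)\le K^{|S|}\,W(x,\epsilon,Kv)\qquad\text{for }K\ge1. \tag{3}$$

The next lemma converts logarithmic length into a number of points.

**Lemma 2.** *Let $V\subseteq[1,T]$ be a union of at most $k$ closed intervals. There is a set $G$ of integers in $[0,T]$ such that $|G|\ge12^{-k}\exp\int_Vdu/u$ and every positive difference of two elements of $G$ lies in $V$.*

**Proof.** List in increasing order the connected components $[l_i,h_i]$ of $V$ which satisfy $h_i\ge2l_i$. Let $G_i$ be the set of multiples of $\lceil2l_i\rceil$ in $[0,h_i/4]$. Then $|G_i|\ge h_i/(12l_i)$. Let $G=G_1+G_2+\cdots$, with $G=\{0\}$ if the list is empty.

Since $h_i\ge2h_{i-1}$, we have $\sum_{j<i}h_j/4\le h_{i-1}/2<l_i/2$, and likewise $G\subseteq[0,T]$. Take two choices of summands, and let $i$ be the last index at which they differ. The distance between the two sums lies in

$$[\,2l_i-l_i/2,\ h_i/4+l_i/2\,]\subseteq[l_i,h_i].$$

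In particular the sums are distinct, so $|G|=\prod_i|G_i|$. Each omitted component contributes a factor less than $2$ to $\exp\int_Vdu/u$, and the bound follows. □

**Proposition 2.** *Let $x\in H$, $0<\epsilon\le1$ and $v=\epsilon^2T\ge1$. Suppose that an automaton policy satisfies, for some initial distribution,*

$$\mathbb P(\|\hat x_t-x\|\ge\epsilon)\le1/2\qquad\text{for }T\le t<2T.$$

*Then the expected number of distinct values among $Q_0,\dots,Q_{T-1}$ is at least $c\,W(x,\epsilon,v)$, where $c$ depends only on $|S|$.*

**Proof.** Put $K=2^{15}|S|$, and shrink each $I_s$ to

$$I_s'=\left[\frac{Kv}{x(s)^2},\ \frac1{K(\eta_s+\epsilon)}\right].$$

Let $V$ be the union of the $I'_s$. Then $\exp\int_Vdu/u\ge K^{-2|S|}W(x,\epsilon,v)$, and every $u\in V$ satisfies $1\le u\le1/\epsilon\le\epsilon T$.

Call a time $n<T$ *fresh* if there is no integer $u\in V$ with $n+u<T$ and $Z_{n+u}=Z_n$. We first show that many times are fresh.

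Let $\tau$ be uniform on $\{T,\dots,2T-1\}$ and independent of the process. Let $\mathcal F_n$ be generated by $Z_0,Y_0,\dots,Y_{n-1},Z_n$. Define

$$\mathcal E=\{\|\hat x_\tau-x\|<\epsilon\},\qquad p_n=\mathbb P(\mathcal E\mid\mathcal F_n),\qquad\mathcal E_n=\mathcal E\cap\{p_n\ge1/4\}.$$

We have $\mathbb P(\mathcal E)\ge1/2$ and $\mathbb P(\mathcal E,\ p_n<1/4)\le1/4$. Hence $\mathbb P(\mathcal E_n)\ge1/4$.

Fix $s\in S^*$ such that $I_s'=[l,h]$ is not empty, and put $m=x(s)$. The inequality $l\le h$ gives $m^2\ge K^2v\epsilon\ge K^2\epsilon^2$, so $m\ge48\epsilon$. Choose $B$ with $s\in B$, $o\notin B$ and $\Phi_x(B)=\eta_s$. Both $x(B)$ and $1-x(B)$ are at least $m$. We bound separately the returns at a lag in $[l,h]$ which cross this cut and those which do not.

*Returns with a crossing.* Step $i$ is a *crossing* if exactly one of $X_i,X_{i+1}$ lies in $B$. Given $\mathcal F_i$ and $Y_i$, this has probability $q(X_i,Y_i)$, for a function $q$ with values in $[0,1]$ and $\langle q,x\rangle=2\eta_s$. On $\mathcal E$,

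$$\sum_{i<T}q(X_i,Y_i)\le\tau\langle q,\hat x_\tau\rangle\le\Lambda:=2T(2\eta_s+\epsilon).$$

The expected number of crossings $i$ for which $\sum_{j\le i}q(X_j,Y_j)\le\Lambda$ is at most $\Lambda$. So the number $J$ of crossings before time $T$ satisfies $\mathbb E[J\mathbf 1_{\mathcal E}]\le\Lambda$. A crossing belongs to at most $h$ of the windows $\{n,\dots,n+\lfloor h\rfloor-1\}$. Therefore

$$\sum_{n<T}\mathbb P(\mathcal E\text{, and the window at $n$ contains a crossing before }T)\le h\Lambda\le4T/K. \tag{4}$$

*Returns without a crossing.* Let $D_n=\sum_{i<n}(\mathbf 1_B(X_i)-x(B))$, and let $\phi$ be the projection of $\mathbb R$ onto $[-3\epsilon T,3\epsilon T]$. For $n\le T$, consider the martingale $M_n=\mathbb E[\phi(D_\tau)\mid\mathcal F_n]$, and put $M_n=M_T$ for $n>T$. It is bounded by $3\epsilon T$, so

$$\sum_i\mathbb E(M_{i+1}-M_i)^2\le9vT. \tag{5}$$

By the Markov property, for $n\le T$,

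$$M_n=g_n(Z_n,D_n),\qquad g_n(z,d)=\frac1T\sum_{k=T-n}^{2T-1-n}\mathbb E_z\,\phi(d+D_k),$$

where $\mathbb E_z$ refers to the chain started at $z$. The sums defining $g_n$ and $g_{n+1}$ differ in one term each, so $|g_{n+1}-g_n|\le6\epsilon$.

On $\mathcal E$ we have $|D_\tau|\le2\epsilon T$. Thus, for $|\Delta|\le\epsilon T$, the difference $\phi(D_\tau+\Delta)-\phi(D_\tau)$ equals $\Delta$ on $\mathcal E$, and it never has the opposite sign. Consequently

$$|g_n(Z_n,D_n+\Delta)-g_n(Z_n,D_n)|\ge p_n|\Delta|\qquad\text{for all }|\Delta|\le\epsilon T.$$

Suppose now that $p_n\ge1/4$ and $Z_{n+u}=Z_n$, with $u\in[l,h]$, $n+u<T$, and no crossing in between. Then $\Delta=D_{n+u}-D_n$ satisfies $mu\le|\Delta|\le u\le\epsilon T$, and so

$$|M_{n+u}-M_n|\ge mu/4-6\epsilon u\ge mu/8. \tag{6}$$

Put $u_k=2^kl$. By Doob's inequality, the probability that (6) holds for some $u\in[u_k,2u_k]$ is at most

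$$\frac{64}{m^2u_k^2}\sum_{i=n}^{n+\lfloor2u_k\rfloor-1}\mathbb E(M_{i+1}-M_i)^2 .$$

Summing over $n$ and $k\ge0$, and using (5), we get

$$\sum_{n<T}\mathbb P(\text{(6) holds for some }u\ge l)\le\sum_{k\ge0}\frac{1152\,vT}{m^2u_k}=\frac{2304\,T}K. \tag{7}$$

*Counting states.* Adding (4) and (7) over $s\in S^*$ gives

$$\sum_{n<T}\mathbb P(\mathcal E_n,\ n\text{ is not fresh})\le2308\,|S|\,T/K\le T/8.$$

Since $\mathbb P(\mathcal E_n)\ge1/4$, the expected number of fresh times is at least $T/8$.

Take $G$ from Lemma 2. For each $z$, let $F_z$ be the set of fresh times $n$ with $Z_n=z$. No two elements of $F_z$ differ by an element of $V$. Hence the sums $n+g$, with $n\in F_z$ and $g\in G$, are distinct integers in $[0,2T)$, and $|F_z|\le2T/|G|$. So $Z_0,\dots,Z_{T-1}$ take at least $|G|/16$ distinct values in expectation. Dividing by $|S|$ proves the result. □

## 4. Clock policies

We now build a policy which stores only the critical scales, up to a bounded number of extra bits. It stays around $o$ and visits each $s\in S^*$ at nearly regular intervals. The first step is to find routes which $x$ can afford.

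**Lemma 3.** *For each $s\in S^*$ there is a stationary policy under which the run from $o$ to $s$ and then back to $o$, called the $s$-tour, has a count of scale $C$. Its mean count $w_s$ is balanced. If $\eta_s>0$, then $w_s\le Cx/\eta_s$ coordinatewise.*

**Proof.** If $\eta_s=0$, use the uniform policy. Otherwise write $x=\sum_\sigma\lambda_\sigma x^\sigma$, and call $\sigma$ *heavy* if $\lambda_\sigma\ge\eta_s/(2|SDU|)$. Let $B$ be the smallest set which contains $s$ and contains every heavy class $S_\sigma$ that it meets. Heavy policies contribute nothing to $\Phi_x(B)$, so $\Phi_x(B)\le\eta_s/2$. By the definition of $\eta_s$, this forces $o\in B$.

Thus $B$ is a union of heavy classes linked by their intersections. At each $s'\in B$, draw uniformly among the actions $\sigma(s')$ with $\sigma$ heavy and $s'\in S_\sigma$. This defines an irreducible chain on $B$, and every pair it uses has mass at least $c\eta_s$ under $x$.

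As $x$ varies, only finitely many chains arise in this way. Hence the tour has scale $C$, and $w_s\le Cx/\eta_s$. In both cases the tour ends where it starts, at a stopping time of finite mean, so it enters each state as often as it leaves it. Taking expectations shows that $w_s$ is balanced. □

Fix $0<\epsilon\le1$ and $v\ge1$.

*Periods.* Let $K\ge2$ be a constant, chosen below. For $s\in S^*$, let $L_s$ be the power of two in $[K/(\eta_s+\epsilon),\,2K/(\eta_s+\epsilon))$. Let $r_s$ be the smaller of $L_s$ and the power of two in $[v/x(s)^2,\,2v/x(s)^2)$. Put

$$m_s=L_s/r_s,\qquad b_s=1+x(s)r_s .$$

Then

$$L_s\le2K/\epsilon,\qquad m_sb_s\le2L_s,\qquad b_s^2/r_s\le6v. \tag{8}$$

*Paying for the tours.* Define

$$w^+=\sum_{s:\,\eta_s\ge\epsilon}w_s/L_s,\qquad w^-=\sum_{s:\,\eta_s<\epsilon}w_s/L_s .$$

By Lemma 3 we can choose $K$, depending only on $\mathcal S$, so that $w^+\le x$ and $\|w^-\|\le\epsilon/4$. Let

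$$\beta=\frac{1+w^+(o)}{x(o)}\in[1,2|S|],\qquad z=\beta x-w^+ .$$

The vector $z$ is nonnegative and balanced, and $z(o)=1$. By Proposition 1, $z=\sum_\sigma\kappa_\sigma x^\sigma$ with $\kappa_\sigma\ge0$.

*Loops and batches.* Give each $\sigma$ with $\kappa_\sigma>0$ a *base* in $S_\sigma\subseteq S^*\cup\{o\}$, choosing $o$ whenever $o\in S_\sigma$. Let $z_s$ be the sum of the terms $\kappa_\sigma x^\sigma$ with base $s$, and let $\rho_s=z_s(s)$. Then $\rho_o=1$ and $\rho_s\le\beta x(s)$.

An *$s$-loop* starts at $s$, draws a policy $\sigma$ of base $s$ with probability $\kappa_\sigma x^\sigma(s)/\rho_s$, and follows it until it returns to $s$. A return cycle of $\sigma$ has mean count $x^\sigma/x^\sigma(s)$. So the count of an $s$-loop has mean $z_s/\rho_s$ and scale $C$. In particular, $\|z_s\|\le Cx(s)$.

An *$s$-batch* is a sequence of $s$-loops whose number is geometric on $\{0,1,\dots\}$ with mean $\rho_sr_s$. It is empty if $\rho_s=0$. Its mean count is $r_sz_s$.

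A batch has scale $Cb_s$. Indeed, the generating function $\varphi(\theta)$ of the duration of a loop is at most $1+C\theta$ for $0\le\theta\le1/C$, by convexity. That of a batch is $1/(1-\rho_sr_s(\varphi(\theta)-1))$, which is at most $2$ for $\theta=c/b_s$.

*The clock.* The clock has levels $0,\dots,j_{\max}$, where $2^{j_{\max}}=\max_sL_s$. No clock is needed if $S^*$ is empty. Level $j$ is *stored* if $r_s\le2^j<L_s$ for some $s$. Each stored level holds one bit, initially $0$.

A pulse enters at level $0$. At a stored level it flips the bit, and moves up if and only if the bit becomes $0$. At any other level below $j_{\max}$, it moves up with probability $1/2$. A pulse which does not move up disappears.

The policy is the following.

**Initialization.** Follow the uniform policy until $o$ is reached.

**In every round:**

- Play one $o$-loop.
- Send one pulse into the clock.
- For each $s\in S^*$ such that the pulse has reached level $\log_2L_s$, in a fixed order, *visit* $s$:
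  - follow the $s$-tour until $s$ is reached;
  - play $m_s$ successive $s$-batches;
  - complete the tour.

Pulses and empty batches take no time; they are part of the memory update.

**Lemma 4.** *The numbers of rounds between successive pulses reaching level $j$ are i.i.d., with mean $2^j$ and scale $2^{j+1}$.*

**Proof.** After a pulse reaches level $j$, all lower bits are $0$, as they were initially. So these gaps are i.i.d. Let $\Gamma^{(j)}$ denote one of them. We have $\Gamma^{(0)}=1$, and $\Gamma^{(j+1)}$ is a sum of independent copies of $\Gamma^{(j)}$. The number of copies is $2$ if level $j$ is stored, and otherwise it is geometric on $\{1,2,\dots\}$ with mean $2$. This gives the mean.

By induction, $\mathbb Ee^{\theta\Gamma^{(j)}}\le1/(1-2^j\theta)$ for $0\le\theta<2^{-j}$. Indeed, if $\varphi\le1/(1-u)$ with $0\le u<1/2$, then both $\varphi^2$ and $\varphi/(2-\varphi)$ are at most $1/(1-2u)$. Take $\theta=2^{-j-1}$. □

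**Proposition 3.** *Let $x\in H$, $0<\epsilon\le1$ and $v\ge1$. The policy above is an automaton policy of size at most $C\,W(x,\epsilon,v)$. There is $y\in H$ with $\|y-x\|\le\epsilon/2$ such that, for every initial distribution,*

$$\mathbb P(\|\hat x_t-y\|\ge\delta)\le Ce^{-c\delta^2t/v}\qquad\text{for all }t\ge1,\ 0<\delta\le\epsilon .$$

*If $\eta_s\ge\epsilon$ for all $s\in S^*$, then $y=x$.*

**Proof.** *Size.* When $s$ is visited, the pulse has just passed the levels $j$ with $r_s\le2^j<L_s$. These $\log_2m_s$ levels are stored, and their bits are all $0$. We use them to count the batches modulo $m_s$, which returns them to $0$ at the end of the visit.

The number of loops in a batch is drawn by repeated coin flips and needs no counter. What remains to be stored is the set of states still to visit, the current phase, and the policy of the current loop. This takes at most $C$ values.

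The number of stored levels, multiplied by $\ln2$, is the integral of $du/u$ over $\bigcup_s[r_s,L_s)$. Each interval $[r_s,L_s)$ is contained in $I_s\cup[1/(\eta_s+\epsilon),\,2K/(\eta_s+\epsilon)]$. By (2), the size is at most $C(2K)^{|S|}W(x,\epsilon,v)$.

*The limit.* Put

$$\mu=z_o+\sum_{s\in S^*}(z_s+w_s/L_s)=\beta x+w^-,\qquad y=\mu/\|\mu\| .$$

Then $1\le\|\mu\|\le C$ and $\|y-x\|\le2\|w^-\|\le\epsilon/2$. If every $\eta_s$ is at least $\epsilon$, then $w^-=0$ and $y=x$.

*Deviations after $k$ rounds.* Let $N_k$ be the count of the history up to the end of round $k$. We claim that, for $0<\delta\le\epsilon$,

$$\mathbb P(\|N_k-k\mu\|\ge C\delta k)\le Ce^{-c\delta^2k/v}. \tag{9}$$

We may assume $\delta^2k\ge2K$, since otherwise the bound is trivial for large $C$. Then (8) gives $L_s\le\delta k$. Call an event *likely* if its complement has probability at most the right side of (9).

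It is likely that the initialization lasts less than $\delta k$ steps. By Lemma 1, it is also likely that the $k$ loops at $o$ have total count within $\delta k$ of $kz_o$.

Fix $s\in S^*$. Let $\Gamma_1,\Gamma_2,\dots$ be the gaps at level $\log_2r_s$, and put $n^*=\lceil2k/r_s\rceil\le3k/r_s$. Consider three sequences: the numbers $b_s\Gamma_i/r_s$, the counts of the $s$-batches, and the counts of the $s$-tours. Each is i.i.d. with scale $Cb_s$, by Lemma 4 and the strong Markov property. By (8),

$$\frac{(\delta k)^2}{n^*b_s^2}\ge\frac{\delta^2k}{18v},\qquad\frac{\delta k}{b_s}\ge c\delta^2k .$$

So, by Lemma 1, it is likely that all centered partial sums of these sequences, up to index $n^*$, have norm at most $\delta k$. Lemma 1 also gives

$$\mathbb P\Big(\sum_{i\le n^*}\Gamma_i\le k\Big)\le Ce^{-ck/r_s}\le Ce^{-c\delta k},$$

so it is likely that this sum exceeds $k$.

Assume that all these likely events occur. Let $n$ be the number of pulses reaching level $\log_2r_s$ in the first $k$ rounds. Then $n<n^*$ and $\sum_{i\le n}\Gamma_i\le k<\sum_{i\le n+1}\Gamma_i$. Hence

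$$b_s\,|n-k/r_s|\le\delta k+b_s .$$

The levels from $\log_2r_s$ to $\log_2L_s-1$ are stored, so $s$ has been visited exactly $\nu=\lfloor n/m_s\rfloor$ times. These visits consist of $\nu$ tours and $m_s\nu\le n$ batches. Their total count is therefore within $2\delta k$ of $\nu(w_s+L_sz_s)$. Moreover,

$$\|w_s+L_sz_s\|\le Cm_sb_s,\qquad|\nu-k/L_s|\le1+|n-k/r_s|/m_s .$$

It follows that this count differs from $k(z_s+w_s/L_s)$ by at most $C(\delta k+m_sb_s)\le C\delta k$. Summing over $s$ proves (9).

*From rounds to time.* After changing $c$, we may replace $C\delta k$ by $\delta k/4$ in (9). We may also assume $\delta^2t\ge C$. Put

$$k_-=\lfloor(1-\delta/2)t/\|\mu\|\rfloor,\qquad k_+=\lceil(1+\delta/2)t/\|\mu\|\rceil .$$

Outside an event of probability at most $Ce^{-c\delta^2t/v}$, we have $\|N_{k_\pm}-k_\pm\mu\|\le\delta k_\pm/4$. This implies $\|N_{k_-}\|\le t\le\|N_{k_+}\|$, and hence $N_{k_-}\le t\hat x_t\le N_{k_+}$ coordinatewise. Both outer vectors are within $C\delta t$ of $ty$, so $\|\hat x_t-y\|\le C\delta$. Dividing $\delta$ by a constant ends the proof. □

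## 5. A uniform formula

The two bounds now meet.

**Theorem 1.** *Let $\mathcal S$ be a finite weakly communicating MDP. There is a constant $C$ such that, for all $x\in H$, $0<\epsilon\le1$ and $T\ge C/\epsilon^2$,*

$$C^{-1}\,W(x,\epsilon,\epsilon^2T)\le\mathrm{Mem}(x,\epsilon,T)\le C\,W(x,\epsilon,\epsilon^2T).$$

*The upper bound is achieved by a policy for which $\mathbb P(\|\hat x_t-x\|\ge\epsilon)\le2^{-t/T}$ for all $t\ge T$ and every initial distribution.*

**Proof.** The lower bound is Proposition 2. For the upper bound, let $K'$ be a large constant and suppose $T\ge K'/\epsilon^2$. Apply Proposition 3 with $v=\epsilon^2T/K'$ and $\delta=\epsilon/2$. We obtain

$$\mathbb P(\|\hat x_t-x\|\ge\epsilon)\le Ce^{-cK't/T}.$$

For $K'$ large enough, this is at most $2^{-t/T}$ whenever $t\ge T$. The bound on the size follows from (3). □

Taking $T=\lceil C/\epsilon^2\rceil$ gives the memory cost of the uniform speed (1) at a fixed accuracy. Letting $\epsilon$ tend to zero gives the cost of exact convergence.

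**Theorem 2.** *Let $\mathcal S$ be a finite weakly communicating MDP. There is a constant $C$ with the following property. For all $x\in H$ and $v\ge C$, the least size of an automaton policy such that*

$$\limsup_{t\to\infty}\ t\,\mathbb E\|\hat x_t-x\|^2\le v\qquad\text{for every initial distribution}$$

*lies between $C^{-1}W(x,0,v)$ and $C\,W(x,0,v)$. In particular, it is finite if and only if $x$ is connected.*

**Proof.** Take such a policy and fix an initial distribution. For large $T$, put $\epsilon^2=4v/T$. Markov's inequality gives the hypothesis of Proposition 2, so the size is at least $cW(x,\epsilon,4v)$. Let $T\to\infty$, and use monotone convergence and (3).

If $x$ is not connected, then $W(x,0,v)=\infty$. Otherwise, apply Proposition 3 with $v/K'$ in place of $v$ and with $\epsilon=\min_s\eta_s$, taking $\epsilon=1$ if $S^*$ is empty. Then $y=x$. Integrating the tail bound over $\delta\le\epsilon$ gives

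$$t\,\mathbb E\|\hat x_t-x\|^2\le Cv/K'+Ct\,e^{-c\epsilon^2t/v}.$$

Choose $K'\ge C$. The size is at most $CW(x,0,v/K')$, and (3) concludes. □

**Example.** Take three states and three actions, where action $j$ leads to state $j$. For small $\theta$, let

$$x(1,2)=x(2,1)=\theta^3,\qquad x(1,3)=x(3,1)=\theta^5,\qquad x(2,3)=x(3,2)=0 .$$

Put the remaining mass on the loops so that $x(3)=\theta^2$ and $x(1)=x(2)$. For fixed $v$ and $\epsilon\le\theta^5$, the two intervals are, up to constants, $[1,\theta^{-3}]$ and $[\theta^{-4},\theta^{-5}]$. They account for $\theta^{-3}$ and $\theta^{-1}$ memory states respectively, and the memory needed is their product $\theta^{-4}$. This is more than the worse bottleneck costs alone, and less than the $\theta^{-5}$ states of a counter for the slowest period.

If $x(3)$ is raised to $\theta$, the second interval becomes $[\theta^{-2},\theta^{-5}]$. Each interval now accounts for $\theta^{-3}$ states. Since they overlap, the total is $\theta^{-5}$ rather than $\theta^{-6}$.

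**Corollary 1.** *In the range of Theorem 1, $\max_{x\in H}\mathrm{Mem}(x,\epsilon,T)$ is at most $C$ if $\mathcal S$ is unichain. Otherwise it is within a constant factor of $1+1/(\epsilon^3T)$.*

**Proof.** Put $v=\epsilon^2T$. We always have $U(x,\epsilon,v)\subseteq[v,1/\epsilon]$, which gives the general upper bound.

If $\mathcal S$ is not unichain, some stationary deterministic policy has two disjoint recurrent classes. Let $x$ be the midpoint of their stationary state-action distributions. Two states of mass at least $1/(2|S|)$ are then separated by a cut of flow zero. Hence $W(x,\epsilon,v)\ge1/(4|S|^2v\epsilon)$.

If $\mathcal S$ is unichain, any two classes $S_\sigma$ and $S_{\sigma'}$ intersect, since otherwise the two policies could be combined into one with two recurrent classes. For $s\in S^*$, the decomposition of $x$ contains a class through $s$ and a class through $o$, each of weight at least $x(s)/|SDU|$. Every cut between $s$ and $o$ splits one of them, so $\eta_s\ge cx(s)$. Thus $I_s\subseteq[1/x(s),\,C/x(s)]$, and $W\le C$. □

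## 6. One policy for all accuracies

The policy of Theorem 1 depends on $\epsilon$. When $x$ is not connected, Theorem 2 shows that no finite automaton satisfies (1) for all $\epsilon$. We therefore measure the memory used up to time $t$, as is done for stochastic games in [11].

The difficulty is that the policy must lengthen its rounds without storing their number, and must be very unlikely to do so too early. We handle this with one random delay for each dyadic scale.

**Theorem 3.** *Let $\mathcal S$ be a finite weakly communicating MDP.*

- *There are constants $C_0,C_1,C$ such that every $x\in H$ has an automaton policy with memory states $1,2,\dots$ which, for every initial distribution, satisfies (1) and*
$$\mathbb E\max_{i\le t}Q_i\le C\sqrt t\,\log^2t\qquad\text{for }t\ge2.$$
- *Suppose that $x\in H$ is not connected. Such a point exists whenever $\mathcal S$ is not unichain. Then any automaton policy satisfying (1) uses, in expectation, at least $c'\sqrt t$ distinct memory states before time $t$, where $c'>0$ depends on $\mathcal S,x,C_0,C_1$.*

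**Proof.** For the second point, put $v=\max\{1,\ln(2C_0)/C_1\}$. For $t\ge v$, apply Proposition 2 with $T=t$ and $\epsilon=\sqrt{v/t}$. Two states of mass at least some $m>0$ are separated by a cut of flow zero, so $W(x,\epsilon,v)\ge m^2/(v\epsilon)$. The case $t<v$ is trivial. A point which is not connected was given in the proof of Corollary 1.

For the first point, write $x=\sum_\sigma\lambda_\sigma x^\sigma$. A *sweep* of length $\ell$ plays the policies of $SDU$ one after another, for $\ell$ steps in total. It gives each $\sigma$ a number of steps within $1$ of $\lambda_\sigma\ell$.

A *stage* with parameters $(\ell,d)$ repeats sweeps of length $\ell$, and ends after each sweep with probability $\ell/d$. It uses $\ell$ memory states and has mean duration $d$.

The policy runs through epochs $n=1,2,\dots$. For each $j=0,\dots,n$, epoch $n$ contains $2^j$ stages with

$$d=4^{n-j},\qquad\ell=\min\{2^n,\ n2^{n-j},\ 4^{n-j}\}.$$

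Note that $\ell\le d\le\ell^2$. Epoch $n$ uses at most $n(n+1)2^n$ memory states, and we number the memory states epoch by epoch. Its expected number of sweeps is

$$\sum_j2^jd/\ell\le\sum_{j=0}^n\big(2^{n-j}+2^n/n+2^j\big)\le6\cdot2^n. \tag{10}$$

*The current epoch.* We first bound the probability that epoch $n$ lasts at most $t$ steps. It is zero if $t<2^n$, since the epoch has at least $2^n$ stages.

If $2^n\le t\le4^n/2$, choose $j$ with $2t\le4^n/2^j<4t$. The $2^j$ stages with this index have independent durations, of mean $d$ and second moment at most $2d^2$. Their total mean is at least $2t$. Chernoff's method, with $e^{-u}\le1-u+u^2/2$ for $u\ge0$, bounds the probability by $e^{-2^j/16}$.

In all cases the probability is thus at most $Ce^{-c4^n/t}$. If $n_t$ is the epoch in progress at time $t$, it follows that

$$\mathbb P(2^{n_t}\ge\gamma)\le Ce^{-c\gamma^2/t}\qquad\text{for all }\gamma>0. \tag{11}$$

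Since $\max_{i\le t}Q_i\le4n_t^22^{n_t}$, integrating (11) gives the bound on the memory.

*The number of sweeps.* Let $R_t$ be the number of sweeps completed by time $t$. Fix $\gamma>0$ and put $\theta=\gamma/(4t)$. The completed sweeps have total length at most $t$. So, on the event $\{2^{n_t}\le\gamma/96\}$,

$$\theta R_t-\theta^2t\le\Xi:=\sum G\,(\theta-\theta^2\ell)^+ .$$

Here the sum is over all stages of the epochs with $2^n\le\gamma/96$, and $G$ is the number of sweeps of the stage.

The variables $G$ are independent and geometric, with parameters $p=\ell/d\ge1/\ell$. The coefficient $\zeta=(\theta-\theta^2\ell)^+$ is at most $\theta$, and also at most $1/(4\ell)\le p/4$. Hence

$$\mathbb Ee^{\zeta G}\le\frac1{1-\zeta/p}\le e^{2\theta\,\mathbb EG}.$$

By (10), these expectations $\mathbb EG$ sum to at most $\gamma/8$, so $\mathbb Ee^\Xi\le e^{\theta\gamma/4}$. Markov's inequality and (11) give

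$$\mathbb P(R_t\ge\gamma)\le e^{-\gamma^2/(8t)}+Ce^{-c\gamma^2/t}. \tag{12}$$

*The frequencies.* Each $\sigma\in SDU$ has a single recurrent class. So there is a vector-valued function $\psi_\sigma$ on $S$ solving the Poisson equation [12, Chapter 8]

$$e_{(s,\sigma(s))}-x^\sigma=\psi_\sigma(s)-\sum_{s'}P(s'|s,\sigma(s))\,\psi_\sigma(s'),$$

where $e_{(s,a)}$ denotes a unit vector. Let $\sigma_i$ be the policy in use at time $i$. Summing along the run shows that $t\hat x_t-\sum_{i<t}x^{\sigma_i}$ is a martingale $M_t$ with increments bounded by $C$, plus boundary terms. These terms come from the two ends of the run and from the changes of policy, and have total norm at most $C(R_t+1)$.

In $\sum_{i<t}x^{\sigma_i}-tx$, each completed sweep contributes at most $C$, and the unfinished sweep at most $2\cdot2^{n_t}$. Therefore

$$t\,\|\hat x_t-x\|\le\|M_t\|+C\,(R_t+2^{n_t}).$$

Azuma's inequality, (11) and (12) now give (1), with constants depending only on $\mathcal S$. □

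**Remark 1.** In the worst case over $x$, a non-unichain MDP thus needs $(\tfrac12+o(1))\log_2t$ bits by time $t$, measured as the logarithm of the expected number of memory states. Randomization is needed for the factor $\tfrac12$. Suppose that the transitions are deterministic and that $x$ is not connected. A deterministic automaton policy with $\hat x_t\to x$ can never repeat a pair $(X_i,Q_i)$: its run would become periodic, and the frequency vector of a periodic run is connected. It therefore uses at least $t/|S|$ memory states before time $t$.
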